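# Phase retrieval from interference with general modulations: uniqueness for analytic and ambiguities for smooth modulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compactly supported signal is not determined by its Fourier intensity. A standard remedy is to let it interfere with frequency-shifted copies of itself. We replace the frequency shifts by an arbitrary finite family of modulations on an open subset of $\mathbb R^d$.

If the family is real-analytic and satisfies two pointwise rank conditions, the interference measurements determine every compactly supported distribution up to a unimodular factor. For distributions, these conditions are also necessary if $d=1$, or if the modulations are real-valued or phase-only. Under an interpolation condition of order $r+1$, an analytic family even determines every partially coherent signal with $r$ compactly supported modes among all signals with countably many such modes. These results follow from a generalization of the Wronskian criterion.

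Analyticity cannot be weakened to smoothness. Every finite family of smooth modulations has arbitrarily small $C^\infty$ perturbations for which two linearly independent, bounded, compactly supported real signals have the same measurements. Among the smooth families on a closed ball that satisfy the rank conditions, those without uniqueness form a dense but meagre set.

**Key words:** phase retrieval, compact support, interference measurements, partial coherence, Wronskian

**AMS Subject classifications:** 42B10, 32A15, 94A12

## 1. Introduction

In optics and in the characterization of laser pulses, detectors record the intensity of a Fourier transform and lose its phase. A compact support does not compensate for this loss, since in one dimension the zeros of the transform can be reflected without changing the intensity, [Wal63]. One therefore superposes the unknown signal $f$ with a modulated copy $\mu f$ and measures the resulting intensities as well. For $\mu(t)=\mathrm e^{\mathrm i\alpha t}$, this is the principle of spectral shearing interferometry, [IW98].

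For finite-dimensional signals, such measurements are studied in [CESV13, ABFM14]. Beinert [Bei16] proves uniqueness for all finitely supported sequences. He also proves it for all compactly supported signals in $L^2(\mathbb R)$, provided that the shear $\alpha$ runs through a set with an accumulation point. McDonald [McD04] uses the modulus of a difference or a derivative of the Fourier transform, and Jaming and Rathmair [JR22] construct three explicit masks that determine every signal in $L^2(\mathbb R)$. Results for infinite families of chirps or translated windows can be found in [Jam10, GLS22].

The arguments in [Bei16, McD04, JR22] rely on modulations that act in the frequency domain as shifts or derivatives. They do not cover a modulator whose phase is only approximately linear, such as a sinusoidally driven one. This raises two questions. Which modulations ensure uniqueness? Does uniqueness survive a small imperfection of the modulator, even if the imperfection is known exactly?

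We consider a family $m=(m_1,\dots,m_J)$ of modulations on an open set $\Omega\subset\mathbb R^d$ and the interferences between the signals $m_jf$. All signals, including competing solutions, have compact support in $\Omega$. Section 2 describes the measurements and an interpolation condition on $m$.

In Section 3, we assume that $m$ is real-analytic. We show that the vectors $\mathcal F[mf_1](\omega),\dots,\mathcal F[mf_k](\omega)$ are independent almost everywhere, for all independent distributions $f_1,\dots,f_k$, exactly when $m$ can solve all Hermite interpolation problems with $k$ conditions (Theorem 3.6). This yields uniqueness for partially coherent signals with finitely many modes (Theorem 3.8) and for coherent signals (Theorem 3.9). In particular, for a single analytic modulation $\mu$ on an interval, the four intensities of the polarization scheme in [Bei16] determine every compactly supported distribution if and only if $\mu$ is injective and $\mu'$ has no zeros. Our necessity statements use point-supported signals and are not claimed for $L^2$ alone.

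In Section 4, we answer the second question negatively. Whatever the number of smooth modulations, an arbitrarily small smooth perturbation creates an exact ambiguity between bounded real signals (Theorem 4.3). For a single phase modulator, it suffices to perturb the phase. Nevertheless, uniqueness is generic among the smooth families on a closed ball that satisfy our rank conditions (Theorem 4.5).

The closest earlier result on the second question that we know is due to Cahill, Casazza, and Daubechies [CCD16]: in infinite dimensions, the frames that fail to do phase retrieval are dense. There each frame vector may be changed separately, whereas we may only change finitely many functions and must retain the Fourier structure. A similar contrast between analytic and smooth weights is known for the Radon transform, [BQ87, Bom93].

## 2. Interference with general modulations

### 2.1 The measurements

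Let $\Omega\subset\mathbb R^d$ be open and non-empty. A *signal* is a distribution with compact support in $\Omega$. With the bilinear product $z\cdot t=\sum z_jt_j$, its Fourier and Laplace transforms are
$$\mathcal F[f](\omega):=\langle f,\mathrm e^{-\mathrm i\omega\cdot t}\rangle\quad(\omega\in\mathbb R^d),\qquad \mathcal L[f](z):=\langle f,\mathrm e^{z\cdot t}\rangle\quad(z\in\mathbb C^d).$$
A *rotation* of $f$ is a multiple of $f$ by a unimodular constant.

For smooth $m\colon\Omega\to\mathbb C^J$, the *interference measurements* of $f$ are the $J^2$ functions
$$|\mathcal F[m_jf]|^2,\qquad|\mathcal F[(m_j+m_l)f]|^2,\qquad|\mathcal F[(m_j+\mathrm im_l)f]|^2\qquad(j<l).\tag{1}$$
By polarization, they carry the same information as the $J\times J$ matrix
$$S(\omega)=\mathcal F[mf](\omega)\,\mathcal F[mf](\omega)^*,$$
and hence as the intensities $|\mathcal F[(c\cdot m)f]|$ for all $c\in\mathbb C^J$.

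A *partially coherent signal* is a finite or countable sequence of signals, called its *modes*. Its measurements and its matrix $S$ are obtained by summing over the modes.

### 2.2 Interpolating modulations

**Definition 2.1.** A *Hermite space* is a finite-dimensional space of finitely supported signals that is invariant under multiplication by polynomials. The family $m$ is *$k$-interpolating* if the map $\nu\mapsto\langle\nu,m\rangle\in\mathbb C^J$ is injective on every Hermite space of dimension $k$.

At finitely many points, a smooth function agrees with a polynomial to any prescribed finite order. A Hermite space is therefore invariant under multiplication by all smooth functions. It splits into spaces of functionals $\varphi\mapsto P(\partial)\varphi(a)$, where $P$ runs through a space of polynomials that is closed under differentiation. For $d=1$, the definition thus says that every Hermite interpolation problem with $k$ conditions is solvable in the span of the $m_j$.

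The two-dimensional Hermite spaces are spanned by $\delta_a,\delta_b$ with $a\ne b$, or by $\delta_a,\,v\cdot\nabla\delta_a$ with $v\in\mathbb C^d\setminus\{0\}$. Hence $m$ is $2$-interpolating if and only if the following *rank conditions* hold over $\mathbb C$:

- **(R1)** $m(a)$ and $m(b)$ are linearly independent whenever $a\neq b$;
- **(R2)** $m(a),\partial_1m(a),\dots,\partial_dm(a)$ are linearly independent for every $a$.

**Remark 2.2.** If $(1,\mu_1,\dots,\mu_p)$ satisfies the rank conditions, then the monomials of degree less than $k$ in $\mu_1,\dots,\mu_p$ are $k$-interpolating. Indeed, the smooth functions modulo the annihilator of a $k$-dimensional Hermite space form a $k$-dimensional algebra. The $\mu_j$ generate this algebra, since they separate its points and their differentials span the complex cotangent spaces. The spans of the monomials of degree at most $0,1,2,\dots$ increase strictly until they fill it. ∎

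## 3. Real-analytic modulations

We will multiply a finite-dimensional space of signals by steep exponentials so that it converges to a Hermite space. The difficulty is that signals may be infinitely flat or wildly oscillating at the boundary of their support. Their Laplace transforms then have no usable asymptotic expansion, and the exponentials have to be selected by a measure argument.

### 3.1 Local growth of entire functions

The estimates of this section are in the spirit of the Wiman–Valiron method [Hay74] and of the approach to the theorem of supports by subharmonic functions [Hör83, Chapter XVI].

We fix a sequence $R_n\to\infty$, and all statements refer to sufficiently large $n$. Balls in $\mathbb C^d$ are Euclidean, and the values of vector-valued functions are measured in the maximum norm.

**Definition 3.1.** Let $E$ be a finite-dimensional Hilbert space, and let $L_n$ be linear maps from $E$ to the entire maps $\mathbb C^d\to\mathbb C^p$. The sequence $(L_n)$ is *flat* if, for every $A>0$,
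$$R_n^{-1}\log\sup_{|z|\le AR_n}|L_nf(z)|\longrightarrow0\quad\text{uniformly for }\|f\|=1.$$
The case $E=\mathbb C$ defines flat sequences of single maps. A sequence of measurable sets $Z_n\subset B(0,R_n)$ is *full* if their relative volume tends to one.

Finite intersections of full sequences are full. For every $A>0$, a full sequence eventually meets $B(0,AR_n)$.

**Lemma 3.2.** *For a flat sequence $(F_n)$, there are $\varepsilon_n\to0$ and a full sequence $(Z_n)$ such that*
$$|F_n(z)|\ge\mathrm e^{-\varepsilon_nR_n},\qquad|F_n(z+w)|\le\mathrm e^{\varepsilon_n|w|}|F_n(z)|\qquad(z\in Z_n,\ |w|\le R_n).$$

*Proof.* The functions $u_n(y):=R_n^{-1}\log|F_n(R_ny)|$ are subharmonic, and their suprema over each ball $B(0,A)$ tend to zero. Choose $|y_n|\le1$ with $u_n(y_n)\to0$. The mean value inequality on balls around $y_n$ gives $u_n\to0$ in $L^1_{\rm loc}$. The positive measures $\Delta u_n$ therefore have mass tending to zero on compact sets.

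Consider the Riesz decomposition of $u_n$ on $B(0,5)$. The potential tends to zero in $W^{1,1}$ on this ball, because the fundamental solution belongs to $W^{1,1}_{\rm loc}$. The harmonic part then tends to zero in $C^1$ on $B(0,4)$. Thus $u_n\to0$ in $W^{1,1}(B(0,4))$.

By Chebyshev's inequality and the weak type estimate for the maximal function, there are $\eta_n\to0$ such that all $y\in B(0,1)$ outside a set of volume $o(1)$ satisfy
$$|u_n(y)|\le\eta_n,\qquad\frac1{|B(y,\rho)|}\int_{B(y,\rho)}|\nabla u_n|\le\eta_n\quad(0<\rho\le2).$$
The means of a subharmonic function over shrinking balls converge to its value at the centre. Summing Poincaré's inequality over dyadic radii, we see that the mean of $|u_n-u_n(y)|$ over $B(y,\rho)$ is at most $C\eta_n\rho$. For $|v|\le1$, the mean value inequality on $B(y+v,|v|)\subset B(y,2|v|)$ now yields
$$u_n(y+v)-u_n(y)\le C\eta_n|v|.$$
Rescaling proves the assertion. ∎

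The next lemma rests on a classical minimum modulus argument. We write $M_\rho(G):=\sup_{|z|\le\rho}|G(z)|$.

**Lemma 3.3.** *Let $\phi$ and $G$ be scalar entire functions on $\mathbb C^d$ with $\phi(0)=1$ and $M_{8\rho}(\phi)\le\mathrm e^N$. With a constant $C$ depending only on $d$, we have*

(i) $M_\rho(G)\le\mathrm e^{CN}M_{2\rho}(\phi G)$,

(ii) $M_\rho(G)\le C\rho\,\mathrm e^{CN}M_{2\rho}(\phi\nabla G-G\nabla\phi)$ *if $G(0)=0$.*

*Proof.* Restricting to complex lines and rescaling, we may assume $d=1$ and $\rho=1$. By Jensen's formula, $\phi$ has at most $N/\log2$ zeros $\zeta_j$ in $|\zeta|\le4$. Write $\phi=\psi\prod_j(1-\zeta/\zeta_j)$. Then $|\psi|\le\mathrm e^N$ on $|\zeta|=8$, and hence inside this circle. Harnack's inequality for $N-\log|\psi|$ gives $|\psi|\ge\mathrm e^{-2N}$ on $|\zeta|\le2$.

On the ray $\arg\zeta=\alpha$, we have $|1-\zeta/\zeta_j|\ge|\sin(\alpha-\arg\zeta_j)|$. On the circle $|\zeta|=x$, we have $|1-\zeta/\zeta_j|\ge\big|x-|\zeta_j|\big|/4$. Averaging the logarithms over $\alpha$ and over $x\in[1,2]$, we find a circle and a radius of this circle on which $|\phi|\ge\mathrm e^{-CN}$.

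The maximum principle now gives (i). For (ii), we first integrate $(G/\phi)'=(\phi G'-G\phi')/\phi^2$ along the radius and the circle, and then apply the maximum principle to $G$. ∎

We need a version of Lemma 3.2 with one exceptional set for all elements of a vector space. Let $j_rF:=(\partial^\alpha F)_{|\alpha|<r}$.

**Proposition 3.4.** *Let $(L_n)$ be flat on a space $E$ of dimension $r$. Then there are $c,C>0$, $\varepsilon_n\to0$, and a full sequence $(Z_n)$ such that*
$$|F(z+w)|\le C(1+|w|)^{r-1}\mathrm e^{\varepsilon_n|w|}\,|j_rF(z)|\tag{2}$$
*for all $F\in L_nE$, $z\in Z_n$, and $|w|\le cR_n$.*

*Proof.* We use induction on $r$, for all target dimensions at once. The case $r=1$ is Lemma 3.2. For $r>1$, fix a unit vector $f_0\in E$ and put $H:=L_nf_0$. Denoting components by upper indices, we define
$$T_nF:=\big(H^iF^l-F^iH^l,\ \ H^i\nabla F^i-F^i\nabla H^i\big)_{i,l}.$$
Note that $T_nH=0$.

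Let $z$ belong to the set that Lemma 3.2 provides for $H$, and let $0<\rho\le R_n/16$. Choose $i$ with $|H^i(z)|=|H(z)|$, and put
$$\phi:=H^i(z+\cdot)/H^i(z),\qquad\gamma:=F^i(z)/H^i(z),\qquad G:=F-\gamma H.$$
Then $M_{16\rho}(\phi)\le\mathrm e^{16\varepsilon_n\rho}$, $G^i(z)=0$, and $T_nG=T_nF$. Lemma 3.3(ii) bounds $G^i$ on $B(z,2\rho)$. Since $H^iG^l$ is the sum of $G^iH^l$ and a component of $T_nF$, Lemma 3.3(i) then bounds every $G^l$ on $B(z,\rho)$. We obtain
$$\sup_{B(z,\rho)}|F-\gamma H|\le C(1+\rho)\,\mathrm e^{C\varepsilon_n\rho}\,|H(z)|^{-1}\sup_{B(z,4\rho)}|T_nF|.\tag{3}$$

We claim that $(T_nL_n)$ is flat on $f_0^\perp$. The upper bound follows from Cauchy's estimates. For the lower bound, let $A\le1/16$, take $\rho=AR_n$, and choose $z$ as above with $|z|\le\rho/2$. If $f\perp f_0$ is a unit vector, then $\|f-\gamma f_0\|\ge1$. For $F=L_nf$, the left-hand side of (3) is therefore at least $\mathrm e^{-o(R_n)}$, uniformly in $f$. The same lower bound holds for $|H(z)|$, and hence for the supremum of $|T_nF|$ over $B(0,5AR_n)$. This proves the claim.

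The induction hypothesis now applies to $T_nL_nE=T_nL_nf_0^\perp$. We intersect its full sequence with the one for $H$. At the remaining points $z$, Cauchy's estimates and the Leibniz rule give
$$|j_{r-1}T_nF(z)|\le C|H(z)|\,|j_rF(z)|.$$
Moreover, $|\gamma H(z+w)|\le\mathrm e^{\varepsilon_n|w|}|F(z)|$. Inserting the induction hypothesis into (3) with $\rho=|w|$, we arrive at (2). ∎

### 3.2 Concentration on finitely many points

We use the Paley–Wiener–Schwartz estimate [Hör83, Theorem 7.3.1]. If $f$ has order $M$ and is supported in a compact set $K$ with support function $h_K(\xi):=\max_{t\in K}\xi\cdot t$, then
$$|\mathcal L[f](z)|\le C(1+|z|)^M\mathrm e^{h_K(\operatorname{Re}z)}.\tag{4}$$

**Theorem 3.5.** *Let $V$ be a $k$-dimensional space of signals. Then there are points $\zeta_n\in\mathbb C^d$, bases $f_{n,1},\dots,f_{n,k}$ of $V$, and a basis $\nu_1,\dots,\nu_k$ of a Hermite space such that*
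$$\langle f_{n,i},\mathrm e^{\zeta_n\cdot t}\varphi\rangle\longrightarrow\langle\nu_i,\varphi\rangle\qquad(i=1,\dots,k)$$
*for every real-analytic function $\varphi$ on $\Omega$.*

*Proof.* **Step 1: splitting $V$.** For an open set $U$, let $V_U$ consist of the elements of $V$ that vanish on $U$. Since $V$ is finite-dimensional, $V_U=V_{U'}$ for a finite union $U'\subset U$ of rational balls. There are thus only countably many such subspaces.

For a subspace $W\neq0$, let $\operatorname{supp}W$ be the union of the supports of its elements, which is compact. A support function is differentiable almost everywhere, and at each point of differentiability the maximum is attained only once. We can therefore fix a real unit vector $\theta$ such that $\theta\cdot t$ has a unique maximizer on $\operatorname{supp}V_U$ whenever $V_U\ne0$.

Put $W_1:=V$. If $W_j\neq0$, let $a_j$ be the maximizer on $\operatorname{supp}W_j$, and put
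$$W_{j+1}:=\{f\in W_j:a_j\notin\operatorname{supp}f\}.$$
This is a proper subspace, again of the form $V_U$. Let $E_j$ be a complement of $W_{j+1}$ in $W_j$, equipped with any inner product. Then $V=\bigoplus E_j$, and the $a_j$ are distinct.

We treat the spaces $E=E_j$ in parallel, with the same points $\zeta_n$. A translation only multiplies the pairings by non-zero constants, which can be absorbed into the bases. We may thus assume $a_j=0$. With $K:=\operatorname{supp}E$, we have
$$0\in\operatorname{supp}f\quad(f\in E\setminus\{0\}),\qquad\theta\cdot t<0\quad(t\in K\setminus\{0\}).\tag{5}$$

**Step 2: flatness.** We claim that, for each $\delta\in(0,1)$ and all sufficiently large $x$,
$$\sup_{B(x\theta,\delta x)}|\mathcal L[f]|\ge\mathrm e^{-\delta x}\qquad(f\in E,\ \|f\|=1).\tag{6}$$
Otherwise, (6) fails for some $x_n\to\infty$ and unit vectors $f_n\to f$. Fix $\xi\in\mathbb R^d$. By (4), there is $C\ge1$, independent of $\xi$ and $n$, such that
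$$\Phi_n(s):=\frac{\mathcal L[f_n](\mathrm i\xi+s\theta)}{C(1+|\xi|)^M(1+s)^M}$$
is bounded by one on $\operatorname{Re}s\ge0$. For large $n$, it is bounded by $\mathrm e^{-\delta x_n}$ on the disc $|s-x_n|\le\delta x_n/2$. With $\beta:=\delta/\log(5/\delta)$, the maximum principle gives
$$\log|\Phi_n(s)|\le-\beta x_n\log\Big|\frac{s+x_n}{s-x_n}\Big|$$
in the half-plane outside this disc. Letting $n\to\infty$, we obtain
$$|\mathcal L[f](\mathrm i\xi+x\theta)|\le C(1+|\xi|)^M(1+x)^M\mathrm e^{-2\beta x}\qquad(x>0).$$
For a test function $\psi$ supported in $\{\theta\cdot t>-\beta\}$, it follows that
$$\langle f,\psi\rangle=(2\pi)^{-d}\int\mathcal L[f](\mathrm i\xi+x\theta)\,\mathcal F[\mathrm e^{-x\theta\cdot t}\psi](\xi)\,\mathrm d\xi=O(x^{C}\mathrm e^{-\beta x}).$$
So $f$ vanishes near the origin. This contradicts (5) and proves (6).

Now choose $x_n\ge n^2$ so large that (6) holds with $\delta=n^{-2}$ for all $E_j$, and put
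$$R_n:=x_n/n,\qquad L_nf:=\mathcal L[f](x_n\theta+\cdot).$$
Then $\log x_n=o(R_n)$ and $R_n=o(x_n)$. By (5), we have $h_K(\theta+v)=o(|v|)$ as $v\to0$. Hence (4) gives the upper bound in Definition 3.1, and (6) gives the lower bound. The sequence $(L_n)$ is flat.

**Step 3: the limit space.** Let $r:=\dim E$, and apply Proposition 3.4. If $z\in Z_n$ and $|z|\le cR_n/2$, then (2) and flatness imply
$$|j_rL_nf(z)|\ge\mathrm e^{-o(R_n)}\|f\|\qquad(f\in E).\tag{7}$$
Consequently, for a fixed basis $g_1,\dots,g_r$ of $E$, the exterior products
$$\Pi_n:=j_rL_ng_1\wedge\dots\wedge j_rL_ng_r$$
form a flat sequence. We choose $z_n\in Z_n$ with $|z_n|\le cR_n/2$ at which Lemma 3.2 also holds for $\Pi_n$. This can be done for all $E_j$ simultaneously. Put $\zeta_n:=x_n\theta+z_n$.

By (7), $E$ has a basis $f_{n,1},\dots,f_{n,r}$ with $\|f_{n,i}\|\le\mathrm e^{o(R_n)}$ for which the functions $F_{n,i}:=\mathcal L[f_{n,i}](\zeta_n+\cdot)$ have orthonormal jets $j_rF_{n,i}(0)$. They satisfy
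$$|F_{n,i}(w)|\le C(1+|w|)^{r-1}\mathrm e^{\varepsilon_n|w|}\qquad(|w|\le cR_n).\tag{8}$$
Along a subsequence, they converge locally uniformly to polynomials $P_i$ of degree less than $r$. These are independent, since their jets at zero are orthonormal.

The inequality $|\Pi_n(z_n+w)|\le\mathrm e^{\varepsilon_n|w|}|\Pi_n(z_n)|$ shows that the polynomial $j_rP_1\wedge\dots\wedge j_rP_r$ is bounded, hence constant. The span of the jets $j_rP_i(w)$ is therefore independent of $w$. Since these jets determine polynomials of degree less than $r$, the span of the $P_i$ is translation invariant, and so closed under differentiation. The functionals $\nu_i\colon\varphi\mapsto P_i(\partial)\varphi(0)$ thus form a basis of a Hermite space.

**Step 4: analytic test functions.** Near zero, write $\varphi=\sum\varphi_\alpha t^\alpha$ with $|\varphi_\alpha|\le A^{|\alpha|+1}$. Put $N_n:=\lfloor cR_n/(8A\sqrt d)\rfloor$. Cauchy's estimate on the polydisc of radius $8A|\alpha|$, together with (8), gives
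$$|\langle f_{n,i},\mathrm e^{\zeta_n\cdot t}t^\alpha\rangle|=|\partial^\alpha F_{n,i}(0)|\le C(2A)^{-|\alpha|}\qquad(|\alpha|<N_n).$$
By dominated convergence, the contribution of $\sum_{|\alpha|<N_n}\varphi_\alpha t^\alpha$ tends to $\sum\varphi_\alpha\partial^\alpha P_i(0)=\langle\nu_i,\varphi\rangle$.

Let $\psi_n$ be the difference between $\varphi$ and this Taylor polynomial. Its derivatives up to order $M$ are bounded by $\mathrm e^{CR_n}$ on a fixed neighbourhood of $K$. For small $\rho$, they are bounded by $C_\rho(2dA\rho)^{N_n}$ on $|t|\le\rho$.

We multiply $\mathrm e^{\zeta_n\cdot t}\psi_n$ by a cut-off that equals one near $K$, is supported within distance $1/x_n$ of $K$, and has derivatives $O(x_n^{|\alpha|})$. On its support, (5) gives, with some $\beta_\rho>0$,
$$\operatorname{Re}\zeta_n\cdot t\le1+\rho R_n\quad(|t|\le\rho),\qquad\operatorname{Re}\zeta_n\cdot t\le-\beta_\rho x_n+CR_n\quad(|t|\ge\rho).$$
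Since $\|f_{n,i}\|$ and all fixed powers of $x_n$ are at most $\mathrm e^{o(R_n)}$, we conclude that
$$|\langle f_{n,i},\mathrm e^{\zeta_n\cdot t}\psi_n\rangle|\le\mathrm e^{o(R_n)}\Big((2dA\rho)^{N_n}\mathrm e^{\rho R_n}+\mathrm e^{CR_n-\beta_\rho x_n}\Big).$$
For a sufficiently small fixed $\rho$, this tends to zero, because $N_n$ is comparable to $R_n$ and $R_n=o(x_n)$.

Finally, the Hermite spaces obtained from the $E_j$ are supported at distinct points. Their sum is a Hermite space of dimension $k$. ∎

### 3.3 Uniqueness of the reconstruction

**Theorem 3.6 (Wronskian criterion).** *For real-analytic $m\colon\Omega\to\mathbb C^J$ and $k\geq1$, the following are equivalent.*

(i) *The family $m$ is $k$-interpolating.*

(ii) *For all linearly independent signals $f_1,\dots,f_k$, the vectors $\mathcal F[mf_1](\omega),\dots,\mathcal F[mf_k](\omega)$ are linearly independent for almost every $\omega\in\mathbb R^d$.*

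*Proof.* Assume (i), and apply Theorem 3.5 to the span $V$ of the $f_i$. The vectors $\mathcal L[mf_{n,i}](\zeta_n)$ converge to the independent vectors $\langle\nu_i,m\rangle$. Hence $f\mapsto\mathcal L[mf](\zeta_n)$ is injective on $V$ for large $n$. Some $k\times k$ minor of $(\mathcal L[m_jf_i])$ is therefore a non-zero entire function. It vanishes only on a null subset of $\mathrm i\mathbb R^d$, which proves (ii).

Conversely, suppose that $\langle\nu,m\rangle=0$ for some $\nu\ne0$ in a $k$-dimensional Hermite space. For every $\omega$, the non-zero signal $f:=\mathrm e^{\mathrm i\omega\cdot t}\nu$ belongs to this space and satisfies $\mathcal F[mf](\omega)=0$. Any basis of the space violates (ii). ∎

**Remark 3.7.** For $d=1$ and $m=(1,t,\dots,t^{k-1})$, the determinant of $(\mathcal F[m_jf_i])$ is a multiple of the classical Wronskian of the Fourier transforms. For powers of $\mathrm e^{\mathrm i\alpha t}$, it is their Casorati determinant, whose polynomial analogue is the folded Wronskian of [GK16]. For general $m$, no differential or difference equation of finite order is available, and Theorem 3.5 takes its place. ∎

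**Theorem 3.8.** *Let $m$ be real-analytic and $(r+1)$-interpolating, and let $f_1,\dots,f_r$ be linearly independent signals. Suppose that a partially coherent signal with finitely or countably many modes $g_l$ has the same interference measurements as $(f_1,\dots,f_r)$ on a set of frequencies of positive measure. Then*
$$g_l=\sum_{i=1}^rU_{li}f_i$$
*for a matrix $U$ with orthonormal columns. In particular, $\sum_lg_l\otimes\overline{g_l}=\sum_if_i\otimes\overline{f_i}$.*

*Proof.* Let $X(\omega)$ have the columns $\mathcal F[mf_i](\omega)$, and put $G_l:=\mathcal F[mg_l]$. On the given set, polarization yields
$$\sum_lG_lG_l^*=XX^*.$$
The series converges absolutely because its diagonal does. Every vector orthogonal to the range of $X(\omega)$ is thus orthogonal to all $G_l(\omega)$, so $G_l(\omega)$ lies in this range. By Theorem 3.6, the signals $f_1,\dots,f_r,g_l$ are dependent. Hence $g_l=\sum_iU_{li}f_i$ and $G_l=Xu_l$ with $u_l:=(U_{li})_i$.

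Adding any further independent signal to $f_1,\dots,f_r$ and applying Theorem 3.6 again, we see that $X(\omega)$ is injective almost everywhere. Multiplication by a left inverse and its adjoint gives $\sum_lu_lu_l^*=I$. ∎

The proof identifies the span of the modes as the solution space of the *linear* conditions $\mathcal F[mg](\omega)\in\operatorname{ran}S(\omega)$. For coherent discrete-time signals, a linear relation of this kind underlies the method of [RDN13]. In one dimension, Remark 2.2 shows that the family $1,\mu,\dots,\mu^r$ is suitable for every analytic, injective $\mu$ with nowhere vanishing derivative.

**Theorem 3.9.** *Let $m\colon\Omega\to\mathbb C^J$ be real-analytic.*

(i) *If (R1) and (R2) hold, the measurements (1) determine every signal up to rotation.*

(ii) *Suppose that $d=1$, or that all $m_j$ are real-valued, or that all $m_j$ are unimodular. If the measurements (1) determine every signal up to rotation, then (R1) and (R2) hold.*

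*Proof.* For non-zero signals, (i) is Theorem 3.8 with $r=1$. The zero signal is determined because $m$ has no zeros.

For (ii), note first that $m$ has no zeros, since otherwise some $\delta_a$ would have vanishing measurements. If $m(b)=\gamma m(a)$ with $a\neq b$, then $\delta_b$ and $\gamma\delta_a$ have the same measurements. This proves (R1).

If (R2) fails, then $v\cdot\nabla m(a)=\gamma m(a)$ for some $v\ne0$ and $\gamma\in\mathbb C$. In each of the three cases, $v$ can be chosen real. This is clear for $d=1$ and for real $m$. If locally $m_j=\mathrm e^{\mathrm i\phi_j}$, the failure of (R2) is a dependence between the real vectors $(1,\dots,1),\partial_1\phi(a),\dots,\partial_d\phi(a)$, and the same conclusion holds. The independent signals $f_\pm:=(v\cdot\nabla+\gamma\pm1)\delta_a$ now satisfy
$$\mathcal F[mf_\pm](\omega)=(\mathrm iv\cdot\omega\pm1)\,\mathrm e^{-\mathrm ia\cdot\omega}\,m(a),$$
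so their measurements coincide. ∎

**Corollary 3.10.** *Let $\mu$ be a complex-valued real-analytic function on an open interval. The four intensities*
$$|\mathcal F[f]|\quad\text{and}\quad|\mathcal F[f+\mathrm e^{-2\pi\mathrm ik/3}\mu f]|\quad(k=0,1,2)\tag{9}$$
*determine every distribution with compact support in this interval up to rotation if and only if $\mu$ is injective and $\mu'$ has no zeros.*

*Proof.* The mean of the last three squared intensities is $|\mathcal F[f]|^2+|\mathcal F[\mu f]|^2$. Their mean with weights $\mathrm e^{2\pi\mathrm ik/3}$ is $\overline{\mathcal F[f]}\,\mathcal F[\mu f]$, cf. [ABFM14, Bei16]. Hence (9) is equivalent to (1) for $m=(1,\mu)$, and Theorem 3.9 applies. ∎

**Remark 3.11.** The corollary covers the sinusoidal modulator $\mathrm e^{\mathrm i\beta\sin t}$ on $(-\pi/2,\pi/2)$ for $0<\beta\le\pi$. It also covers $\mathrm e^{\mathrm i\arctan t}$ on $\mathbb R$, which requires no bound on the support.

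Some restriction in Theorem 3.9(ii) is needed. The family $(1,t_1+\mathrm it_2)$ on $\mathbb R^2$ violates (R2). However, equal measurements force $\mathcal F[g]/\mathcal F[f]$ to be unimodular and holomorphic in $\omega_1+\mathrm i\omega_2$ on a disc, and hence constant. ∎

## 4. Smooth modulations

The rank conditions involve only first derivatives, so one might expect Theorem 3.9(i) to hold for smooth $m$. We disprove this by an iteration with rapidly increasing frequencies, an idea that goes back to Nash [Nas54].

Let $D:=-\mathrm i\partial_1$. For an odd real polynomial $h$, we define the real-linear operator
$$\mathcal R_h[F]:=h(D)\operatorname{Re}F-\mathrm i\operatorname{Im}F=\tfrac12(h(D)-1)F+\tfrac12(h(D)+1)\overline F.$$
Its values are purely imaginary, it does not enlarge supports, and $\mathcal R_h[F]=-F$ for purely imaginary $F$. If $m,u,v$ are real and $\mathcal R_h[m(u+\mathrm iv)]=0$, then
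$$\mathcal F[m(u\pm v)](\omega)=(1\mp\mathrm ih(\omega_1))\,\mathcal F[mu](\omega),$$
so $u+v$ and $u-v$ have the same measurements. We will make this residual tend to zero.

### 4.1 A correction step

For smooth functions on the closed unit ball, we use the norms
$$\|a\|_\lambda:=\sup_{|t|\le1}\sum_\alpha\frac{|\partial^\alpha a(t)|}{\lambda^{|\alpha|}\,\alpha!\,|\alpha|!},$$
taking the maximum over the components of vector-valued functions. They decrease in $\lambda$. For fixed $t$, the sum is a submultiplicative norm of the formal Taylor series at $t$. Using also $(p+n)!\le2^{p+n}p!\,n!$, we obtain
$$\|ab\|_\lambda\le\|a\|_\lambda\|b\|_\lambda,\qquad\|\mathrm e^{\mathrm i\nu t_1}\|_\lambda\le\mathrm e^{|\nu|/\lambda},\qquad\|D^na\|_{4\lambda}\le(4\lambda n^2)^n\|a\|_\lambda.\tag{10}$$

In this section, $\lambda$ is an integer exceeding a constant that depends only on $d$, and
$$L:=\lambda^2,\qquad\Lambda:=\lambda^{30},\qquad\lambda_+:=\lambda^{40},\qquad z:=\mathrm e^{\mathrm i\Lambda t_1}.$$
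Let $\mathcal P_\lambda$ be the set of odd real polynomials of degree at most $\lambda$ whose coefficients have absolute sum at most $2^\lambda$.

**Lemma 4.1.** *For every $h\in\mathcal P_\lambda$, there is $h^+\in\mathcal P_{\lambda_+}$ such that, for all smooth $a$ and all integers $|l|\le2L$,*
$$\big\|\mathcal R_{h^+}[az^l]-Y_l\big\|_{\lambda_+}\le4\mathrm e^{-\lambda^2}\|a\|_{\lambda^4},\qquad Y_l:=\begin{cases}0&l>0,\\ \mathcal R_h[a]&l=0,\\-2\mathrm i\operatorname{Im}(az^l)&l<0.\end{cases}$$

*Proof.* Put $N:=\lambda^7$ and $s:=(x-\frac12)/(4L)$, and consider the Bernstein polynomial
$$b(x):=2^{-N}\sum_{j>N/2}\binom Nj(1+s)^j(1-s)^{N-j}.$$
Let $x\in\mathbb C$ satisfy $|x-l|\le1/8$ for an integer $|l|\le2L$. Then $3/(32L)\le|s|\le0.6$ and $|\operatorname{Im}s|\le|s|/3$, so that $|1-s^2|^2\le1-|s|^2$. For $l\le0$, we have $|1+s|\le|1-s|$ and therefore
$$|b(x)|\le|1-s^2|^{N/2}\le\mathrm e^{-\lambda^3/500}.$$
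For $l\ge1$, the complementary sum gives the same bound for $|1-b(x)|$. We define
$$h^+(\omega):=h(\omega)\big(1-b(\omega/\Lambda)-b(-\omega/\Lambda)\big)+b(\omega/\Lambda)-b(-\omega/\Lambda).$$
This polynomial is odd and real, and its degree is at most $\lambda^8$. The coefficients of $b$ have absolute sum at most $2^N$, so $h^+\in\mathcal P_{\lambda_+}$.

Put $p_0:=h^+-h$ and $p_l:=h^+-\operatorname{sgn}l$ for $l\neq0$. On the disc $|\omega-l\Lambda|\le\Lambda/8$, we have $|h|\le\mathrm e^{\lambda^2}$ and hence $|p_l|\le\mathrm e^{-\lambda^2}$. The Taylor coefficients $p_{l,n}$ of $p_l$ at $l\Lambda$ thus satisfy $|p_{l,n}|\le\mathrm e^{-\lambda^2}(8/\Lambda)^n$. Since
$$p_l(D)(az^l)=z^l\sum_{n\le\lambda^8}p_{l,n}D^na,$$
the estimates (10) give
$$\|p_l(D)(az^l)\|_{\lambda_+}\le2\mathrm e^{-\lambda^2}\sum_{n\geq0}(32\lambda^{20}/\Lambda)^n\,\|a\|_{\lambda^4}\le4\mathrm e^{-\lambda^2}\|a\|_{\lambda^4}.$$
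The difference in the assertion equals $\frac12p_l(D)(az^l)+\frac12p_{-l}(D)(\overline az^{-l})$, which completes the proof. ∎

We call $(m,f,h)$ *$\lambda$-admissible* if $m$ is $\mathbb R^J$-valued, $f$ is complex-valued, $h\in\mathcal P_\lambda$, and
$$\|m\|_\lambda\le\lambda,\qquad\|f\|_\lambda\le\lambda,\qquad\|\mathcal R_h[mf]\|_\lambda\le\exp(-\lambda^{1/40}).$$
By Lemma 4.1, positive powers of $z$ contribute almost nothing to the new residual. We therefore perturb $m$ and $f$ so that their product gains positive powers of $z$ and one slowly varying term, which cancels the old residual.

**Lemma 4.2.** *Let $(m,f,h)$ be $\lambda$-admissible, where $|f|\le2$ and $f$ is supported in $|t|\le R\le1/2$. Then there is a $\lambda_+$-admissible triple $(m^+,f^+,h^+)$ such that $f^+$ and $m^+-m$ are supported in $|t|\le R+2/\lambda$, and*

(i) $\|m^+-m\|_{\lambda_+}\le2\lambda\exp(-\lambda^{1/40})$,

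(ii) $|f^+|\le|f|+2\lambda^{-1/4}$,

(iii) $\big|\int(f^+-f)\varphi\big|\le\lambda^{-20}\|\varphi\|_{C^1}$ *for every $C^1$ function $\varphi$ on the unit ball.*

*Proof.* Put
$$r:=\mathcal R_h[mf],\qquad\eta:=\lambda^{-1/4},\qquad\varrho:=(|f|^2+\eta^2)^{1/2},\qquad q:=-\overline f/\varrho.$$
We first estimate Taylor series at a fixed point $t$ in the norm with parameter $\lambda^4$. The non-constant part of $f$ has norm at most $\lambda^{-2}$. That of $\varrho^2/\varrho(t)^2$ therefore has norm at most $5\lambda^{-3/2}$. By the binomial series, $1/\varrho$ has norm at most $(1+3\lambda^{-3/2})/\varrho(t)$. Since $|f|/\varrho\le1-\eta^2/9$, it follows that
$$\|1/\varrho\|_{\lambda^4}\le2\lambda^{1/4},\qquad\|q\|_{\lambda^4}\le1-\tfrac1{10}\lambda^{-1/2},\qquad\|q\|_{\lambda^4}^L\le\mathrm e^{-\lambda^{3/2}/10}.\tag{11}$$

Next, we choose a cut-off $0\le\kappa\le1$ that equals one on $|t|\le R$, is supported in $|t|\le R+2/\lambda$, and satisfies $\|\kappa\|_{\lambda^4}\le2$. It is obtained by convolving an indicator function with the standard mollifier of radius $1/\lambda$. This mollifier is of Gevrey order two, so $|\partial^\alpha\kappa|\le(C\lambda)^{|\alpha|}\alpha!\,|\alpha|!$.

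We take $h^+$ from Lemma 4.1 and define
$$w:=\frac1\varrho\sum_{l=1}^Lq^{l-1}z^l,\qquad f^+:=f+\eta^2\kappa w,\qquad m^+:=m+r\overline w+\overline rw.$$
Then $m^+$ is real, and the supports are as claimed. By (11), the norms $\|\cdot\|_{\lambda^4}$ of the coefficients of $w$ have sum at most $20\lambda^{3/4}$. Hence $\|w\|_{\lambda_+}\le\lambda$, which gives (i) and the required bounds on $\|m^+\|_{\lambda_+}$ and $\|f^+\|_{\lambda_+}$. One integration by parts in $t_1$ gives (iii).

We have $f=-\varrho\overline q$ and $\eta^2=\varrho^2(1-|q|^2)$. If the sum defining $w$ were infinite, $f+\eta^2w$ would equal
$$\varrho\,\frac{z-\overline q}{1-qz},$$
which has modulus $\varrho\le|f|+\eta$. The truncation changes this value by at most $2\varrho|q|^L\le\eta$. Since $f^+$ is a convex combination of $f$ and $f+\eta^2w$, we obtain (ii).

It remains to estimate the new residual. Summing geometric series in
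$$\overline w\,(f+\eta^2w)=\Big(\sum_{l=1}^L\overline q^{\,l-1}z^{-l}\Big)\Big(-\overline q+(1-|q|^2)\sum_{l=1}^Lq^{l-1}z^l\Big),$$
we find that the coefficient of $z^0$ is $1-|q|^{2L}$. For $1\le n\le L$, the coefficient of $z^{-n}$ is $-\overline q^{\,L}q^{L-n}$. Because $\kappa r=r$, it follows that
$$m^+f^+=\sum_{l=-L}^{2L}a_lz^l,\qquad a_0=mf+(1-|q|^{2L})\,r,\qquad a_{-n}=-\overline q^{\,L}q^{L-n}\,r,$$
where $\sum_l\|a_l\|_{\lambda^4}\le\lambda^3$. Since $r$ is purely imaginary,
$$\mathcal R_h[a_0]=r-(1-|q|^{2L})\,r=|q|^{2L}r.$$
Lemma 4.1 and (11) now yield
$$\|\mathcal R_{h^+}[m^+f^+]\|_{\lambda_+}\le4\lambda^3\mathrm e^{-\lambda^2}+(4L+1)\,\mathrm e^{-\lambda^{3/2}/10}\le\mathrm e^{-\lambda}=\exp(-\lambda_+^{1/40}).\qquad∎$$

### 4.2 Dense ambiguities and generic uniqueness

**Theorem 4.3.** *Let $m\colon\Omega\to\mathbb C^J$ be smooth, let $B$ be an open ball with closure in $\Omega$, and let $K\in\mathbb N$ and $\varepsilon>0$. Then there is a family $\widetilde m$ with*
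$$\widetilde m-m\in C_c^\infty(B),\qquad\|\widetilde m-m\|_{C^K}<\varepsilon,$$
*and there are linearly independent, bounded, real-valued functions $g_+,g_-$ with compact support in $B$ such that*
$$|\mathcal F[(c\cdot\widetilde m)\,g_+]|=|\mathcal F[(c\cdot\widetilde m)\,g_-]|\qquad\text{for all }c\in\mathbb C^J.$$
*If $m$ is real-valued, then $\widetilde m$ can be chosen real-valued.*

*Proof.* Passing to $(\operatorname{Re}m,\operatorname{Im}m)$, we may assume that $m$ is real. After a translation and a dilation, $B=B(0,2)$. By polynomial approximation and a cut-off, we may also assume that $m$ is a polynomial on the closed unit ball.

Let $\lambda_0$ be a large integer with $\|m\|_{\lambda_0}\le\lambda_0$, and put $\lambda_{n+1}:=\lambda_n^{40}$. For $\lambda=\lambda_0$, let $z_0$ be the function $z$, and let $\kappa_0$ be the cut-off of the previous proof with $R=1/4$. Let $h_1$ be the polynomial that Lemma 4.1 assigns to $h=0$. By the case $l=1$ of that lemma,
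$$(m^{(1)},f_1,h_1):=(m,\kappa_0z_0,h_1)$$
is $\lambda_1$-admissible. Lemma 4.2 now produces $\lambda_n$-admissible triples $(m^{(n)},f_n,h_n)$ for all $n$. Its hypotheses remain valid since, for large $\lambda_0$,
$$\tfrac14+\sum_n2/\lambda_n\le\tfrac12,\qquad1+\sum_n2\lambda_n^{-1/4}\le2.$$

By Lemma 4.2(i), we have for every $k$
$$\|m^{(n+1)}-m^{(n)}\|_{C^k}\le C_k\lambda_n^{40k+1}\exp(-\lambda_n^{1/40}).$$
Extending these increments by zero, we obtain a smooth real limit $\widetilde m$. It is as close to $m$ in $C^K$ as we wish if $\lambda_0$ is large. By (ii) and (iii), the $f_n$ converge weak-$*$ in $L^\infty$ to a function $f=u+\mathrm iv$ supported in $|t|\le1/2$.

As $\lambda_0\to\infty$, estimate (iii) and an integration by parts give
$$\int f\,\overline{z_0}=\int\kappa_0+o(1),\qquad\int fz_0=o(1).$$
If $f$ were a constant multiple of a real function, these two integrals would have the same modulus. Since $\int\kappa_0\ge|B(0,1/4)|$, the real functions $u$ and $v$ are linearly independent for large $\lambda_0$. So are $g_\pm:=u\pm v$.

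Finally, write $f_n=u_n+\mathrm iv_n$ and $r_n:=\mathcal R_{h_n}[m^{(n)}f_n]$, and put
$$U_n:=\mathcal F[m^{(n)}u_n],\qquad V_n:=\mathcal F[m^{(n)}v_n-\mathrm ir_n].$$
The definition of $r_n$ gives $V_n(\omega)=-\mathrm ih_n(\omega_1)U_n(\omega)$. Since $h_n$ is real,
$$|c\cdot(U_n+V_n)|=|c\cdot(U_n-V_n)|\qquad(c\in\mathbb C^J).$$
The residuals $r_n$ tend to zero uniformly. Hence $U_n\to\mathcal F[\widetilde mu]$ and $V_n\to\mathcal F[\widetilde mv]$ pointwise, and the assertion follows. ∎

Taking for $c$ the coordinate vectors, we see that the theorem also applies to ordinary coded diffraction patterns with finitely many smooth masks. For a single phase modulator, it has the following consequence.

**Corollary 4.4.** *Let $\phi$ be a smooth real function on an open interval, for instance $\phi(t)=\alpha t$. Then there are smooth real functions $\widetilde\phi$, arbitrarily close to $\phi$ in $C^\infty$, for which the intensities (9) with $\mu=\mathrm e^{\mathrm i\widetilde\phi}$ coincide for two linearly independent, bounded, compactly supported signals.*

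*Proof.* Apply Theorem 4.3 to $m=(\cos(\phi/2),\sin(\phi/2))$. A small real perturbation has the form $\widetilde m=A\,(\cos(\widetilde\phi/2),\sin(\widetilde\phi/2))$ with $A>0$ and $\widetilde\phi$ close to $\phi$. Its components span the same complex space as $A\mathrm e^{-\mathrm i\widetilde\phi/2}$ and $\mu A\mathrm e^{-\mathrm i\widetilde\phi/2}$. The signals $A\mathrm e^{-\mathrm i\widetilde\phi/2}g_\pm$ therefore have the required property. ∎

Although these ambiguities occur near every smooth family, the results of Section 3 imply that they are exceptional. Let $\Omega$ be the open unit ball and $J\ge d+1$. Let $\mathcal U$ consist of all $m\in C^\infty(\overline\Omega;\mathbb C^J)$ that satisfy (R1) and (R2) on $\overline\Omega$. This set contains $(1,t_1,\dots,t_d,0,\dots,0)$. It is open, because (R2) is an open condition and embeddings of $\overline\Omega$ into projective space persist under small $C^1$ perturbations. In particular, $\mathcal U$ is a Baire space.

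**Theorem 4.5.** *The families $m\in\mathcal U$ whose interference measurements fail to determine some signal up to rotation form a dense and meagre subset of $\mathcal U$.*

*Proof.* Density follows from Theorem 4.3. For $n\geq2$, let $\mathcal B_n$ be the set of $m\in\mathcal U$ for which there are signals $f,g$ supported in $|t|\le1-1/n$ with
$$\|f\|_{H^{-n}},\|g\|_{H^{-n}}\le1,\qquad\mathcal F[mf]\wedge\mathcal F[mg]\equiv0,$$
and
$$\max_{|\alpha|,|\beta|\le n}\big|\langle f,t^\alpha\rangle\langle g,t^\beta\rangle-\langle f,t^\beta\rangle\langle g,t^\alpha\rangle\big|\ge1/n.$$
These conditions are preserved when $m$ converges in $C^\infty$ and $f,g$ converge weakly in $H^{-n}$. By weak compactness, $\mathcal B_n$ is closed in $\mathcal U$. By Theorem 3.6, it contains no polynomial family, and so it is nowhere dense.

Let $m\in\mathcal U$ lie outside all $\mathcal B_n$, and let $f$ and $g$ have the same measurements. Then $\mathcal F[mf]\wedge\mathcal F[mg]\equiv0$. A signal is determined by its moments, so independent $f,g$ would, after scaling, place $m$ in some $\mathcal B_n$. Hence $f$ and $g$ are dependent. Since $m$ has no zeros and the measurements agree, they differ by a rotation. ∎
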